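# Decentralized Saddle-Point Problems with Bilinear Coupling: A Short Analysis of APDG with Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metelev, Rogozin, Gasnikov and Kovalev proved complexity bounds for a decentralized stochastic version of the accelerated primal-dual gradient method (APDG). We give a short, self-contained proof of their theorem. It covers the same algorithm, all four regimes, average constants and time-varying networks. The proof consists of one descent inequality, valid for arbitrary gradient errors, and two scalar inequalities for the network. It also applies to composite terms that are not strongly convex, when the coupling matrix has the appropriate full rank.

## 1 Introduction

Let $n$ nodes of a network jointly solve the saddle-point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x)+y^\top Ax-g(y),\qquad f=\frac1n\sum_{i=1}^n f_i,\quad g=\frac1n\sum_{i=1}^n g_i,\tag{1}$$

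where node $i$ knows $A$ and can sample gradients of $f_i$ and $g_i$. For one node, exact gradients and smooth strongly convex $f,g$, the lower bound of [17] is attained by the methods of [8, 15, 6]. The first of these is APDG. Metelev, Rogozin, Gasnikov and Kovalev combined it with batching and a consensus subroutine. Their main result [10, Theorem 4.2] bounds the numbers of iterations, communications and oracle calls in terms of constants averaged over the nodes.

The proof in [10] is the only one we know. It has four stages:

- Disagreement between nodes is converted into a $(\delta,L,\mu)$-oracle [5] by a lemma of [13].
- The analysis of APDG is redone for that oracle in three lemmas.
- Four contraction rates, each defined by six to eight terms, are tuned by citing [8].
- An induction with auxiliary sequences keeps the nodes close to each other.

We replace these stages as follows.

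1. (Descent) With a different choice of momentum, one identity and four short estimates treat both variables and all four regimes (Lemma 2.2).
2. (Errors) The resulting inequality holds for any error vector. One conditional expectation then handles noise and disagreement together, so no oracle model is needed (Theorem 3.1).
3. (Network) Two linear inequalities between two numbers replace the induction (Theorem 4.2).

The argument has some *limitations*.

- (Same rates) The second logarithm in the communication bound remains, and numerical constants are not optimized.
- (Additive errors) The intermediate results of [10] on general $(\delta,L,\mu)$-oracles are bypassed, and we do not reprove them.

It also has *advantages* besides length.

- (Elementary) Only textbook facts about smooth convex functions are quoted.
- (Every node) The accuracy is guaranteed at each node, from any common starting point.
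- (Convex terms) The proof reaches cases with $\mu_x=0$ or $\mu_y=0$, which the decentralized result of [10] excludes (Remark 4.3).

Several ingredients are borrowed. Up to its weights, the Lyapunov function is that of [8], and its coupling part telescopes as in Chambolle and Pock [2]. The form of momentum is that of [1], used for saddle points in [3]. Effective moduli like our $m_x,m_y$, and a least-squares reading of the $\beta$-terms, appear in Kovalev and Borodich [7]. Keeping the squared-gradient slack of the momentum step is a device also used in [4]. Additive errors in accelerated methods are studied in [14] and, for multi-step consensus, in [16]. Our last step is a two-variable case of the small-gain argument of [11]. The recent analyses [4, 7, 9] concern other, non-distributed algorithms.

### 1.1 Basic definitions and assumptions

**Assumption 1.1.** Each $f_i$ is $L_{x,i}$-smooth and $\mu_{x,i}$-strongly convex. Each $g_i$ is $L_{y,i}$-smooth and $\mu_{y,i}$-strongly convex. Here $L_{x,i},L_{y,i}>0$ and $\mu_{x,i},\mu_{y,i}\ge0$. The averages of these constants over $i$ are denoted $L_x,L_y,\mu_x,\mu_y$, and $\mu_x,\mu_y>0$.

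**Assumption 1.2.** Node $i$ can query unbiased estimates of $\nabla f_i$ and $\nabla g_i$, with variances at most $\sigma_{f,i}^2$ and $\sigma_{g,i}^2$. Different queries use independent samples.

**Assumption 1.3.** For some $L_{xy}>0$ and $\mu_{xy},\mu_{yx}\ge0$, and for all $x,y$,
$$\mu_{yx}\|x\|\le\|Ax\|\le L_{xy}\|x\|,\qquad \mu_{xy}\|y\|\le\|A^\top y\|\le L_{xy}\|y\|.$$

In [10], $\mu_{xy}^2$ may be as large as the least *positive* eigenvalue of $AA^\top$, provided the stochastic gradients of the $g_i$ lie in $\operatorname{range}A$. This is no more general. Since $g$ is strongly convex, $\nabla g$ is onto, so that proviso makes $AA^\top$ invertible. The same applies to $\mu_{yx}$, $f$ and $A^\top$.

Write $z=(x,y)$, $h_i(z)=f_i(x)+g_i(y)$ and $h(z)=f(x)+g(y)$. The unique saddle point $z^*$ satisfies
$$\nabla f(x^*)=-A^\top y^*,\qquad \nabla g(y^*)=Ax^*.\tag{2}$$

Let $B_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b),a-b\rangle$. If $\varphi$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, then [12, Section 2.1]
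$$\max\Big\{\mu\|a-b\|^2,\ \tfrac1L\|\nabla\varphi(a)-\nabla\varphi(b)\|^2\Big\}\le 2B_\varphi(a,b)\le L\|a-b\|^2.\tag{3}$$

Put $G=\max_i\big(\|\nabla h_i(z^*)-\nabla h(z^*)\|+\sigma_{f,i}+\sigma_{g,i}\big)$. We call a constant *polynomial* if it is bounded by a fixed polynomial in $n$, $G$, the initial distance $\|z^0-z^*\|$, and $L_x^{\pm1},L_y^{\pm1},L_{xy}^{\pm1},m_x^{\pm1},m_y^{\pm1}$. The moduli $m_x,m_y$ are defined in Section 2.1.

### 1.2 Main idea: one momentum weight and one least-squares term

APDG has four momentum weights $\tau_x,\tau_y,\sigma_x,\sigma_y$. In [8, 10] they satisfy $\tau_x<\sigma_x$ and $\tau_y<\sigma_y$, and the gaps create spare Bregman terms needed later in the proof. We set all four weights equal to $1-\theta$. The gradient is then evaluated at a plain weighted average $u$ of the iterates, and the momentum step leaves the slack $B_h(z^*,u)$.

APDG also has four correction terms, with coefficients $\alpha_x,\alpha_y,\beta_x,\beta_y$. After moving $z^*$ to the origin, they form the gradient of a single function $\frac12\|Cz-v\|^2$. This term gains $\|Cz\|^2$ and costs $\|v\|^2$. By (3), the slack pays the cost. The four regimes are then four ways to bound $\|Cz\|^2$ from below.

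On the network, the node averages run APDG with a gradient bias proportional to the disagreement. Conversely, consensus makes the disagreement an exponentially small fraction of the size of the iterates. The constants in this loop end up under a logarithm, so crude bounds suffice.

## 2 Inexact gradient framework

### 2.1 Preliminaries

Fix a row of the following table in which $m_x,m_y>0$, and put $\omega=\sqrt{m_y/m_x}$. The four pairs $(Q,\omega)$ are exactly those listed in [10, Theorem 4.2].

| | $m_x$ | $m_y$ | $Q$ |
|---|---|---|---|
| (a) | $\mu_x$ | $\mu_y$ | $\max\Big\{\sqrt{\frac{L_x}{\mu_x}},\sqrt{\frac{L_y}{\mu_y}},\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}\Big\}$ |
| (b) | $\mu_x$ | $\frac{\mu_{xy}^2}{2L_x}$ | $\max\Big\{\frac{\sqrt{L_xL_y}}{\mu_{xy}},\frac{L_{xy}}{\mu_{xy}}\sqrt{\frac{L_x}{\mu_x}},\frac{L_{xy}^2}{\mu_{xy}^2}\Big\}$ |
| (c) | $\frac{\mu_{yx}^2}{2L_y}$ | $\mu_y$ | $\max\Big\{\frac{\sqrt{L_xL_y}}{\mu_{yx}},\frac{L_{xy}}{\mu_{yx}}\sqrt{\frac{L_y}{\mu_y}},\frac{L_{xy}^2}{\mu_{yx}^2}\Big\}$ |
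| (d) | $\frac{\mu_{yx}^2}{2L_y}$ | $\frac{\mu_{xy}^2}{2L_x}$ | $\max\Big\{\frac{\sqrt{L_xL_y}L_{xy}}{\mu_{xy}\mu_{yx}},\frac{L_{xy}^2}{\mu_{yx}^2},\frac{L_{xy}^2}{\mu_{xy}^2}\Big\}$ |

In every row we take $\rho=1/(32Q)$, $\theta=1-\rho$ and
$$\begin{aligned}
\eta_x&=\frac{4\rho}{m_x},&\alpha_x&=\min\Big\{\frac{\mu_x}2,\frac1{8\eta_x}\Big\},&\beta_x&=\min\Big\{\frac1{2L_y},\frac1{8\eta_xL_{xy}^2}\Big\},\\
\eta_y&=\frac{4\rho}{m_y},&\alpha_y&=\min\Big\{\frac{\mu_y}2,\frac1{8\eta_y}\Big\},&\beta_y&=\min\Big\{\frac1{2L_x},\frac1{8\eta_yL_{xy}^2}\Big\}.
\end{aligned}\tag{4}$$

**Lemma 2.1.** *These parameters satisfy*
$$\max\big\{\rho\eta_xL_x,\ \rho\eta_yL_y,\ L_{xy}\sqrt{\eta_x\eta_y}\big\}\le\tfrac14,\tag{5}$$
$$2\rho\le\eta_x(\alpha_x+\beta_x\mu_{yx}^2)\le\eta_x(\alpha_x+\beta_xL_{xy}^2)\le\tfrac14.\tag{6}$$
*Inequalities (6) also hold with $\eta_y,\alpha_y,\beta_y,\mu_{xy}$ in place of $\eta_x,\alpha_x,\beta_x,\mu_{yx}$.*

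*Proof.* Since $\mu_{xy},\mu_{yx}\le L_{xy}$, in each row $Q\ge1$ and the numbers $\sqrt{L_x/m_x}$, $\sqrt{L_y/m_y}$, $L_{xy}/\sqrt{m_xm_y}$ are at most $2Q$. So the first two entries of (5) are at most $16\rho^2Q^2=1/64$, and the third is at most $8\rho Q=1/4$.

The upper bound in (6) is immediate from (4). For the lower bound, rows (a) and (b) have $\eta_x\alpha_x=\min\{2\rho,1/8\}=2\rho$. Rows (c) and (d) have $Q\ge L_{xy}^2/\mu_{yx}^2$, so $\eta_x\beta_x\mu_{yx}^2=\min\{4\rho,\mu_{yx}^2/(8L_{xy}^2)\}=4\rho$. The case of $y$ is symmetric. ∎

### 2.2 Inexact APDG

Take the current and previous points $z=(x,y)$ and $z^-=(x^-,y^-)$, a query point $u=(u_x,u_y)$ and a gradient estimate $p=(p_x,p_y)$. The APDG step is the *linear* map $S(z,z^-,u,p)=(x^+,y^+)$ given by
$$\begin{aligned}
y_m&=y+\theta(y-y^-),\\
x^+&=x+\eta_x\alpha_x(u_x-x)-\eta_x\beta_xA^\top(Ax-p_y)-\eta_x(p_x+A^\top y_m),\\
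y^+&=y+\eta_y\alpha_y(u_y-y)-\eta_y\beta_yA(A^\top y+p_x)-\eta_y(p_y-Ax^+).
\end{aligned}\tag{7}$$

> **Algorithm 1 (Inexact APDG).** Set $w^0=z^{-1}=z^0$. For $k=0,1,\dots$:
> 1. $u^k=\theta w^k+\rho z^k$.
> 2. Receive $p^k=\nabla h(u^k)+e^k$.
> 3. $z^{k+1}=S(z^k,z^{k-1},u^k,p^k)$.
> 4. $w^{k+1}=\theta w^k+\rho z^{k+1}$.

In the notation of [8, 10], $u=(x_g,y_g)$ and $w=(x_f,y_f)$. Line 4 can be written $w^{k+1}=u^k+\rho(z^{k+1}-z^k)$, so this is APDG with $\tau_x=\tau_y=\sigma_x=\sigma_y=\rho$.

Let $P=\operatorname{diag}(\eta_x^{-1}I,\eta_y^{-1}I)$ and $\|z\|_P^2=\langle Pz,z\rangle$. An error $e$ enters (7) through the vector
$$Je=(e_x-\beta_xA^\top e_y,\ e_y+\beta_yAe_x).$$
Define
$$R^k=\frac{\|y^k-y^{k-1}\|^2}{4\eta_y}-2\langle A(x^k-x^*),y^k-y^{k-1}\rangle,\qquad
\Psi^k=\|z^k-z^*\|_P^2+\frac2\rho B_h(w^k,z^*)+R^k.$$

**Lemma 2.2.** *Let Assumptions 1.1 and 1.3 hold. For arbitrary errors $e^k$, we have $\Psi^k\ge\frac34\|z^k-z^*\|_P^2$ and*
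$$\Psi^{k+1}\le\theta\Psi^k-\rho\|z^k-z^*\|_P^2-2\langle Je^k,z^k-z^*\rangle+4\|Je^k\|_{P^{-1}}^2.\tag{8}$$

See Appendix A.1 for the proof.

## 3 Stochastic inexact case

Put
$$c_x=\frac1{L_x}+\frac{\omega}{L_{xy}},\qquad c_y=\frac1{L_y}+\frac1{\omega L_{xy}},\qquad \nu=\frac{\max\{\omega,\omega^{-1}\}}{L_{xy}}.$$

**Theorem 3.1.** *Let Assumptions 1.1 and 1.3 hold, and let $(\mathcal F_k)$ be a filtration such that $p^0,\dots,p^{k-1}$ are $\mathcal F_k$-measurable. Suppose that for $k<N$ we have $e^k=b^k+s^k$, where $b^k$ is $\mathcal F_k$-measurable and*
$$\mathbb E\|b^k\|^2\le\delta^2,\qquad\mathbb E[s^k\mid\mathcal F_k]=0,\qquad\mathbb E\|s_x^k\|^2\le V_f,\qquad\mathbb E\|s_y^k\|^2\le V_g.$$
*Then for $0\le k\le N$ the iterates of Algorithm 1 satisfy*
$$\mathbb E\|z^k-z^*\|^2\le\nu\Big(\theta^k\Psi^0+\frac{(c_x+c_y)\delta^2}{\rho^2}+\frac{c_xV_f+c_yV_g}{\rho}\Big).$$

See Appendix A.2 for the proof.

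## 4 Decentralized algorithm and results

The following is Algorithm 3 of [10] with the parameters of Section 2, written node by node.

> **Algorithm 2 (Decentralized APDG).** Set $w_i^0=z_i^{-1}=z_i^0=z^0$ at all nodes. For $k=0,\dots,N-1$:
> 1. $u_i^k=\theta w_i^k+\rho z_i^k$.
> 2. Form an estimate $p_i^k$ of $\nabla h_i(u_i^k)$ by averaging $r_{f,i}$ samples for $f_i$ and $r_{g,i}$ samples for $g_i$.
> 3. $\hat z_i^{k+1}=S(z_i^k,z_i^{k-1},u_i^k,p_i^k)$.
> 4. $[z_1^{k+1}\cdots z_n^{k+1}]=\operatorname{Consensus}([\hat z_1^{k+1}\cdots\hat z_n^{k+1}],T)$.
> 5. $w_i^{k+1}=\theta w_i^k+\rho z_i^{k+1}$.

### 4.1 Consensus

Communication round $t$ replaces a matrix $Z=[z_1\cdots z_n]$ by $ZW^t$. The subroutine $\operatorname{Consensus}(Z,T)$ performs the next $T$ rounds. A bar denotes the average over nodes, and $\bar Z=[\bar z\cdots\bar z]$.

**Assumption 4.1.** Off-diagonal entries of $W^t$ vanish outside the edges present in round $t$. Also $W^t\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W^t=\mathbf 1^\top$. There are an integer $\tau\ge1$ and $\lambda\in(0,1)$ such that, in the Frobenius norm,
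$$\|ZW^t\cdots W^{t+\tau-1}-\bar Z\|\le(1-\lambda)\|Z-\bar Z\|\quad\text{for all }t\text{ and }Z.$$

This is the network assumption of [10], with the product written in the order in which the rounds act. Put $\kappa=\tau/\lambda$.

### 4.2 Complexity results for Algorithm 2

**Theorem 4.2** (Metelev, Rogozin, Gasnikov and Kovalev [10]). *Let Assumptions 1.1–1.3 and 4.1 hold, and let $0<\varepsilon\le1$. Take any row of the table with $m_x,m_y>0$ and the parameters (4), so that $\frac1{1-\theta}=32Q$. Then $N$, $T$ and the batch sizes can be chosen so that*
$$\mathbb E\big[\|x_i^N-x^*\|^2+\|y_i^N-y^*\|^2\big]\le\varepsilon\quad\text{for every node }i.$$
*The numbers of iterations, communication rounds and oracle calls at node $i$ are*
$$N=\mathcal O\Big(\frac1{1-\theta}\log\frac{D''}\varepsilon\Big),\qquad
N_{comm}=\mathcal O\Big(\frac\kappa{1-\theta}\log\frac{D''}\varepsilon\log\frac{D'}\varepsilon\Big),$$
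$$N_{comp}^i=2N+\mathcal O\bigg(\frac{\max\{\omega,\omega^{-1}\}}{nL_{xy}(1-\theta)^2\varepsilon}\Big[\Big(\frac1{L_x}+\frac\omega{L_{xy}}\Big)\sigma_{f,i}^2+\Big(\frac1{L_y}+\frac1{\omega L_{xy}}\Big)\sigma_{g,i}^2\Big]\log\frac{D''}\varepsilon\bigg).$$
*The implied constants are absolute. The constants $D',D''$ are polynomial and independent of $\varepsilon$.*

See Appendix B for the proof. By convexity, the same accuracy holds for the average $\bar z^N$, which is the quantity estimated in [10].

**Remark 4.3.** Given Assumption 1.3 and $m_x,m_y>0$, the proofs use $\mu_x,\mu_y>0$ only for the existence of $z^*$. So if a saddle point exists, Theorem 4.2 also holds in row (b) with $\mu_y=0$, in row (c) with $\mu_x=0$, and in row (d) with either or both equal to zero. The corresponding coefficient $\alpha_x$ or $\alpha_y$ in (4) is then zero.

# Supplementary material

By (2), $S(z^*,z^*,z^*,\nabla h(z^*))=z^*$. Since $S$ is linear and consensus commutes with a common shift, both algorithms keep their form when we subtract $z^*$ from all points and $\nabla h(z^*)$ from all gradients. This amounts to replacing $h_i(z)$ by $h_i(z^*+z)-h(z^*)-\langle\nabla h(z^*),z\rangle$. We may therefore assume throughout that
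$$z^*=0,\qquad\nabla h(0)=0,\qquad h=B_h(\cdot,0)\ge0.$$

## A Inexact setting

### A.1 Proof of Lemma 2.2

Drop the index $k$ and mark the index $k+1$ by a plus. Put $\Delta=(\Delta_x,\Delta_y)=z^+-z$ and $d=y-y^-$. By (5), for all $x',y'$,
$$2|\langle Ax',y'\rangle|\le\frac{\|x'\|^2}{4\eta_x}+\frac{\|y'\|^2}{4\eta_y}.\tag{9}$$
Thus $R\ge-\|x\|^2/(4\eta_x)$, which gives $\Psi\ge\frac34\|z\|_P^2$.

Define a linear map $C$ and a vector $v$ by
$$\begin{aligned}
Cz&=\big(\sqrt{\alpha_x}\,x,\ \sqrt{\alpha_y}\,y,\ \sqrt{\beta_x}\,Ax,\ \sqrt{\beta_y}\,A^\top y\big),\\
v&=\big(\sqrt{\alpha_x}\,u_x,\ \sqrt{\alpha_y}\,u_y,\ \sqrt{\beta_x}\,\nabla g(u_y),\ -\sqrt{\beta_y}\,\nabla f(u_x)\big).
\end{aligned}$$
Then the step (7) reads
$$P(z-z^+)=\nabla h(u)+C^\top(Cz-v)+(A^\top y_m,-Ax^+)+Je.$$
Taking the inner product with $2z^+$ gives
$$\|z\|_P^2-\|z^+\|_P^2-\|\Delta\|_P^2=\underbrace{2\langle\nabla h(u),z^+\rangle}_{I_1}+\underbrace{2\langle Cz-v,Cz^+\rangle}_{I_2}+\underbrace{2\langle Ax^+,y_m-y^+\rangle}_{I_3}+\underbrace{2\langle Je,z^+\rangle}_{I_4}.\tag{10}$$
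We bound each term from below, spending a quarter of $\|\Delta\|_P^2$ on each.

*Momentum.* Let $B=B_h(0,u)$. The tangent to $h$ at $u$ is the affine function $\ell=\langle\nabla h(u),\cdot\rangle-B$, and $\ell\le h$. Since $w^+=u+\rho\Delta=\theta w+\rho z^+$, smoothness and (5) give
$$h(w^+)\le\ell(w^+)+\frac{\rho^2}2\big(L_x\|\Delta_x\|^2+L_y\|\Delta_y\|^2\big)\le\theta h(w)+\rho\,\ell(z^+)+\frac\rho8\|\Delta\|_P^2.$$
Multiplying by $2/\rho$ and rearranging,
$$I_1\ge\frac2\rho\big(h(w^+)-\theta h(w)\big)+2B-\tfrac14\|\Delta\|_P^2.$$

*Least squares.* By (3) and (4), each of $\alpha_x\|u_x\|^2$ and $\beta_y\|\nabla f(u_x)\|^2$ is at most $B_f(0,u_x)$. Likewise, each of $\alpha_y\|u_y\|^2$ and $\beta_x\|\nabla g(u_y)\|^2$ is at most $B_g(0,u_y)$. Hence $\|v\|^2\le2B$. By (6), $2\rho P\preceq C^\top C\preceq\frac14P$. Therefore
$$I_2=\|Cz\|^2-\|v\|^2-\|C\Delta\|^2+\|Cz^+-v\|^2\ge2\rho\|z\|_P^2-2B-\tfrac14\|\Delta\|_P^2.$$

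*Coupling.* We have $y_m-y^+=\theta d-\Delta_y$. The definition of $R$ and (9) give
$$I_3=R^+-\theta R-\frac{\|\Delta_y\|^2}{4\eta_y}+\theta\Big(\frac{\|d\|^2}{4\eta_y}+2\langle A\Delta_x,d\rangle\Big)\ge R^+-\theta R-\tfrac14\|\Delta\|_P^2.$$

*Error.* By Young's inequality,
$$I_4=2\langle Je,z\rangle+2\langle Je,\Delta\rangle\ge2\langle Je,z\rangle-4\|Je\|_{P^{-1}}^2-\tfrac14\|\Delta\|_P^2.$$

Substitute the four bounds into (10). The terms in $B$ and in $\|\Delta\|_P^2$ cancel, leaving
$$\Psi^+\le(1-2\rho)\|z\|_P^2+\theta\Big(\frac2\rho h(w)+R\Big)-2\langle Je,z\rangle+4\|Je\|_{P^{-1}}^2.$$
Since $1-2\rho=\theta-\rho$, this is (8). ∎

### A.2 Proof of Theorem 3.1

From $\eta_x/\eta_y=\omega^2$ and (5) we get $\eta_x\le\omega/(4L_{xy})$ and $\eta_y\le1/(4\omega L_{xy})$. In particular,
$$\|z^k\|^2\le\frac\nu4\|z^k\|_P^2\le\frac\nu3\Psi^k.\tag{11}$$
By (4), $\eta_y\beta_y^2L_{xy}^2\le1/(16L_x)$ and $\eta_x\beta_x^2L_{xy}^2\le1/(16L_y)$. So for every $e$,
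$$\begin{aligned}
\|Je\|_{P^{-1}}^2&\le2(\eta_x+\eta_y\beta_y^2L_{xy}^2)\|e_x\|^2+2(\eta_y+\eta_x\beta_x^2L_{xy}^2)\|e_y\|^2\\
&\le\tfrac12\big(c_x\|e_x\|^2+c_y\|e_y\|^2\big).
\end{aligned}\tag{12}$$

The iterates are square integrable, because the errors are and $\nabla h$ is Lipschitz. Take expectations in (8). The terms linear in $s^k$ vanish, since $z^k$ and $b^k$ are $\mathcal F_k$-measurable. For the bias, use
$$-\rho\|z^k\|_P^2-2\langle Jb^k,z^k\rangle\le\rho^{-1}\|Jb^k\|_{P^{-1}}^2.$$
With (12) and $\rho\le1/4$, we obtain
$$\begin{aligned}
\mathbb E\Psi^{k+1}&\le\theta\,\mathbb E\Psi^k+(\rho^{-1}+4)\,\mathbb E\|Jb^k\|_{P^{-1}}^2+4\,\mathbb E\|Js^k\|_{P^{-1}}^2\\
&\le\theta\,\mathbb E\Psi^k+\frac{(c_x+c_y)\delta^2}\rho+2(c_xV_f+c_yV_g).
\end{aligned}$$
Unroll this recursion using $\sum_{j\ge0}\theta^j=1/\rho$, and apply (11). ∎

## B Decentralized setting

We prove Theorem 4.2. Let $L=L_x+L_y$. The gradient $\nabla h_i$ is Lipschitz with constant $L_{x,i}+L_{y,i}$. These constants have average $L$, so each is at most $nL$. Let $\|S\|$ be the Euclidean operator norm of the map (7), and put
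$$K_1=1+\sqrt n\,\|S\|(3+nL+G),\qquad K_2=1+\frac{L\sqrt{\nu(c_x+c_y)}}\rho,\qquad K_3=2+\sqrt{\nu\Psi^0}.$$
These constants are independent of $\varepsilon$. They are polynomial by the table, (4), (7) and the bound $\Psi^0\le\|z^0\|_P^2+L\|z^0\|^2/\rho$.

Set $D'=6K_1K_2K_3$ and $D''=9K_3^2$, and choose
$$N=\Big\lceil\frac1\rho\log\frac{D''}\varepsilon\Big\rceil,\qquad T=\tau\Big\lceil\frac1\lambda\log\frac{D'}\varepsilon\Big\rceil,$$
$$r_{f,i}=1+\Big\lfloor\frac{18\nu c_x\sigma_{f,i}^2}{n\rho\varepsilon}\Big\rfloor,\qquad r_{g,i}=1+\Big\lfloor\frac{18\nu c_y\sigma_{g,i}^2}{n\rho\varepsilon}\Big\rfloor.$$
Then $N$, $N_{comm}=NT$ and $N_{comp}^i=N(r_{f,i}+r_{g,i})$ obey the stated bounds. It remains to check the accuracy.

For a random vector write $\|\cdot\|_{\mathbb E}=(\mathbb E\|\cdot\|^2)^{1/2}$. Define the size and the disagreement of the run by
$$M=\max_{i,\ 0\le k\le N}\|z_i^k\|_{\mathbb E},\qquad a=\max_{i,\ 0\le k\le N}\|z_i^k-\bar z^k\|_{\mathbb E}.$$
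Both are finite, since the run consists of finitely many Lipschitz steps with square-integrable noise. By lines 1 and 5 of Algorithm 2, $u_i^k$ is a convex combination of $z_i^0,\dots,z_i^k$, with deterministic weights independent of $i$. Hence
$$\|u_i^k\|_{\mathbb E}\le M,\qquad\|u_i^k-\bar u^k\|_{\mathbb E}\le a.\tag{13}$$

**Size controls disagreement.** By (13), $\|p_i^k\|_{\mathbb E}\le nLM+G$. Therefore $\|\hat z_i^{k+1}\|_{\mathbb E}\le\|S\|(3M+nLM+G)$.

Consensus preserves the average and shrinks the deviation from it by a factor of at most $(1-\lambda)^{T/\tau}\le\varepsilon/D'$. Subtracting the average does not increase a sum of squares, so
$$\|z_i^{k+1}-\bar z^{k+1}\|^2\le\Big(\frac\varepsilon{D'}\Big)^2\sum_{j=1}^n\|\hat z_j^{k+1}\|^2.$$
There is no disagreement at $k=0$. Taking expectations, we get
$$a\le\frac\varepsilon{D'}K_1(M+1).\tag{14}$$

**Disagreement controls size.** Since $S$ is linear and consensus preserves averages, $(\bar z^k,\bar u^k,\bar w^k)$ is a run of Algorithm 1 with the errors
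$$e^k=\underbrace{\frac1n\sum_i\big(\nabla h_i(u_i^k)-\nabla h_i(\bar u^k)\big)}_{b^k}+\underbrace{\frac1n\sum_i\big(p_i^k-\nabla h_i(u_i^k)\big)}_{s^k}.$$
Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. By (13) and the independence of the samples, Theorem 3.1 applies with
$$\delta=La,\qquad V_f=\frac1{n^2}\sum_i\frac{\sigma_{f,i}^2}{r_{f,i}}\le\frac{\rho\varepsilon}{18\nu c_x},\qquad V_g=\frac1{n^2}\sum_i\frac{\sigma_{g,i}^2}{r_{g,i}}\le\frac{\rho\varepsilon}{18\nu c_y}.$$
Taking square roots, we obtain for all $i$ and $k\le N$
$$\|z_i^k\|_{\mathbb E}\le a+\|\bar z^k\|_{\mathbb E}\le\sqrt{\nu\theta^k\Psi^0}+K_2a+\frac{\sqrt\varepsilon}3.\tag{15}$$
In particular,
$$M+1\le K_3+K_2a.\tag{16}$$

**Putting the estimates together.** Substituting (16) into (14) gives
$$a\le\frac\varepsilon{6K_2}+\frac{\varepsilon a}{6K_3}\le\frac\varepsilon{6K_2}+\frac a2.$$
Hence $K_2a\le\varepsilon/3\le\sqrt\varepsilon/3$. The choice of $N$ gives $\nu\theta^N\Psi^0\le K_3^2\varepsilon/D''=\varepsilon/9$. So at $k=N$ each of the three terms on the right of (15) is at most $\sqrt\varepsilon/3$. Thus $\mathbb E\|z_i^N-z^*\|^2\le\varepsilon$ for every node $i$. ∎
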